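\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,xspace,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\rrt}{{\tt RRT}\xspace}
\newcommand{\srrt}{{\tt STEER-RRT}\xspace}
\newcommand{\prrt}{{\tt PROP-RRT}\xspace}
\newcommand{\steer}{\mathrm{STEER}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\Xg}{\X_{\mathrm{goal}}}

\begin{document}
\title{A superpolynomial lower bound for kinodynamic RRT\\ with exact steering and Euclidean nearest neighbors}
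\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward propagation of random controls is usually regarded as what RRT must settle for when no steering function is available. We prove that, with Euclidean nearest neighbors, exact steering can be far slower. We consider smooth control-affine systems with a compact convex control set, whose drift is independent of the control fields at the start state and which satisfy a first-order bracket condition there. Examples are the Dubins car and all fully actuated, torque-limited mechanical systems that start in motion. For every such system and every local steering function, including the time-optimal one, we construct problems of clearance $\delta$ on which RRT with steering fails for $\exp(\delta^{-c})$ iterations, with probability tending to one as $\delta\to0$. Here $c>0$ is a small constant that depends on the dimension. The bound allows any fixed step limit, any fixed goal bias below one, and connection attempts from up to $\delta^{-c}$ nearest neighbors. With the same metric, RRT with random controls and durations solves these problems in an expected number of iterations polynomial in $1/\delta$.
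\end{abstract}

\begin{IEEEkeywords}
Motion and Path Planning, Nonholonomic Motion Planning
\end{IEEEkeywords}

\section{Introduction}
There are two standard ways to grow a Rapidly-exploring Random Tree (\rrt)~\cite{LK01} for a robot with dynamics. Both draw a random state and find the tree vertex nearest to it. The first then calls a \emph{steering function}, which solves the boundary value problem between the vertex and the sample. The second uses \emph{forward propagation}: it applies a random control at the vertex for a random time.

Kleinbort, Solovey, Littlefield, Bekris and Halperin~\cite{KSLBH19} proved probabilistic completeness (PC) of \rrt for steering in the geometric setting, and for forward propagation in the kinodynamic setting. This leaves steering in the kinodynamic setting. One would expect that case to be the easier of the two kinodynamic ones, since the planner can move exactly, and even optimally, to the state it has sampled.

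We show that in the worst case the opposite holds. When neighbors are chosen by Euclidean distance, as in~\cite{KSLBH19}, replacing random controls by a perfect steering function can turn a polynomial running time into a stretched-exponential one.

\subsection{Contribution}
Our main result, Theorem~\ref{thm:main}, concerns control-affine systems with drift that satisfy a bracket condition at the start state (Assumption~\ref{ass}). The steering function may be any exact one that joins quickly reachable states by trajectories of short duration (Definition~\ref{def:local}). For each such system and steering function, and each small $\delta$, we construct an environment with a solution of clearance $\delta$. In it, \rrt with steering and Euclidean neighbors needs more than $\exp(\delta^{-c})$ iterations with high probability, where $c=1/(300d^2)$. Forward propagation needs $O(\delta^{-(d+D+2)})$ iterations in expectation. Here $d$ and $D$ are the dimensions of the state and of the control.

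The lower bound survives three common remedies: a fixed limit on the step, a fixed goal bias below one, and trying up to $\delta^{-c}$ nearest neighbors. It is a bound on running time, and does not decide whether the steering variant is PC for these systems.

The reason for the bound is as follows. Some maneuvers require a control to be held close to its limit. An edge that ends at a random sample rarely does this. The planner cannot retry indefinitely at one length scale, because each added vertex shortens the later edges around it. In $N$ iterations only $O(\log N)$ length scales matter, and each contributes very little to the maneuver. Forward propagation is unaffected, as its steps do not shrink when the tree becomes dense.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:simple} treats the one-dimensional double integrator with the $\ell_1$ metric, where the proof is short and the exponent is $1/3$. Section~\ref{sec:general} proves the main theorem, and Section~\ref{sec:disc} discusses its limits.

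\section{Related work}\label{sec:related}
The sensitivity of kinodynamic \rrt to its metric is well documented experimentally, and has motivated several modified planners~\cite{CL01,SWT09,GT10}. Analyses of planners with exact steering typically choose neighbors according to the steering cost or to reachable sets~\cite{KF10,WB13,SJP15}. Such queries are expensive, and Euclidean distance is a common substitute~\cite{VPYF16}. We are not aware of an earlier superpolynomial lower bound, in terms of the clearance, on the price of this substitution.

Geometric \rrt is known to return suboptimal paths~\cite{NRH10,KF11}. Our result is related in spirit: under differential constraints, an inability to find efficient paths becomes an inability to find feasible ones. The proof is different. It borrows a counting argument from the theory of greedy lattice animals~\cite{CGGK93}, the random sampling technique of Clarkson and Shor~\cite{CS89}, and empty-ball inequalities of the kind used by Federer~\cite{Fed59}. We prove the versions that we need.

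\subsection{Completeness of kinodynamic \rrt}
Kunz and Stilman~\cite{KS14} showed that \rrt with a fixed time step and best-input extension is not PC. Random controls and durations give PC for Lipschitz systems~\cite{KSLBH19}, by an argument that builds on~\cite{LLB16}.

The closest work on steering is that of Caron, Pham and Nakamura~\cite{CPN17}. They give a completeness theorem for fully actuated systems with suitable interpolation, and show that fixed-duration B\'ezier interpolation can fail. Their argument steers from a vertex in one ball along the solution to a sample in the next ball. It does not bound how often such a vertex is among the nearest neighbors of the sample. The negative results of~\cite{KS14,CPN17} come from extension procedures that miss feasible motions. Ours holds even for an exact and optimal one.

\section{Steering versus propagation: The double integrator}\label{sec:simple}
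This section defines the two planners and proves two lemmas that are used throughout. It then applies them to a simple example.

\subsection{Preliminaries}
The system is $\dot x=f(x,u)$, where $f$ is Lipschitz in both arguments and $u$ ranges over a compact convex set $\U\subset\dR^D$ with nonempty interior. States are sampled from a bounded set $\X\subset\dR^d$. We write $\|\cdot\|$ for the Euclidean norm and $\B_r(x)$ for an open ball. A problem consists of a free space $\F\subseteq\X$, a start $\xinit$ and a goal ball $\Xg$. A trajectory has \emph{clearance} $\delta$ if its open $\delta$-neighborhood lies in $\F$. A planner \emph{reaches the goal} when it has a vertex in $\Xg$.

The samples $x_1,x_2,\dots$ are independent. With probability $\gamma\in[0,1)$, the \emph{goal bias}, a sample is drawn from a fixed distribution on $\Xg$. Otherwise it is uniform on $\X$. Ties in distance are broken in favor of older vertices.

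We denote by \prrt the kinodynamic planner of~\cite{KSLBH19}. From the vertex nearest to $x_k$ it applies a uniform control in $\U$ for a uniform duration in $[0,T_{\mathrm{prop}}]$, and it keeps the resulting edge if that edge lies in $\F$.

A \emph{steering function} is a measurable map $\steer(y,x)$ that either fails or returns a trajectory of the system from $y$ exactly to $x$. It does not depend on the obstacles. Algorithm~\ref{alg} uses it with a number of neighbors $K$ and a step limit $\eta\in(0,\infty]$. If the tree has fewer than $K$ vertices, all of them are tried. The usual algorithm has $K=1$.

\begin{algorithm}
\caption{\srrt$(\xinit,K,\eta)$}\label{alg}
\begin{algorithmic}[1]
\State initialize the tree with $\xinit$
\For{$k=1,2,\dots$}
\State draw the sample $x_k$
\For{each of the $K$ vertices $y$ nearest to $x_k$}
\State $\pi_y\gets\steer(y,x_k)$, stopped at time $\eta$ if it lasts longer
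\EndFor
\If{some $\pi_y$ exists and lies in $\F$}
\State choose one by any rule, and add it and its endpoint to the tree
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, $\X$, $\gamma$ and $T_{\mathrm{prop}}$, but not on $\delta$, $K$ or the number of iterations. We write $a\asymp b$ for $cb\le a\le Cb$.

The first lemma is the ball-covering argument of~\cite{KSLBH19}, with radii chosen so that the bound is polynomial in the number of pieces.

\begin{lemma}\label{lem:prop}
Let $\delta\le1$. Suppose that a solution has clearance $\delta$, that the $\delta$-ball about its endpoint lies in $\Xg$, and that it consists of $n$ constant-control pieces, each of duration at most $T_{\mathrm{prop}}$. Then \prrt, with nearest neighbors in any fixed norm, reaches the goal in at most $Cn(n/\delta)^{d+D+1}$ iterations in expectation. Here $C$ also depends on the norm and on a bound for the duration of the solution.
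\end{lemma}

\begin{proof}
Measure distances in the given norm. Let piece $i$ lead from $z_{i-1}$ to $z_i$ with control $u_i$ and duration $t_i$. Put $\alpha=c\delta/n$ and $r_0=0$. Suppose that the tree has a vertex within $r_{i-1}$ of $z_{i-1}$. In each later iteration, with probability at least $c\alpha^{d+D+1}$, the sample, the control and the duration are within $\alpha$ of $z_{i-1}$, $u_i$ and $t_i$. The nearest vertex is then within $r_{i-1}+2\alpha$ of $z_{i-1}$. By Gr\"onwall's inequality, the new edge stays within $r_i=e^{Ct_i}(r_{i-1}+C\alpha)$ of the solution and ends within $r_i$ of $z_i$. For small $c$ we have $r_n\le Cn\alpha$ below the clearance, so these edges lie in $\F$ and the last one ends in $\Xg$. Adding the $n$ expected waiting times proves the claim.
\end{proof}

\subsection{Lower bound proof}
Consider a random process in which iteration $k$ produces finitely many pairs $(y,x_k)$, called \emph{links}. The length of a link $(y,x)$ is $\|x-y\|$. A \emph{chain} is a sequence of links $(y_0,y_1),(y_1,y_2),\dots$, produced at increasing iterations, with $y_0=\xinit$. Given $\rho>0$ and an integer $J\ge0$, put
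\[ R_j=\rho\,4^{-j-1},\qquad 0\le j\le J. \]
The \emph{class} of a link is the smallest $j$ for which its length is at least $R_j$. Links shorter than $R_J$ have no class. Some links are declared \emph{tight} at the time they are produced.

\begin{lemma}\label{lem:count}
Suppose that the following holds for every $j$, every cube of the grid of side $R_j$, and every $k\ge0$. Given the first $k$ iterations, the probability that a later iteration produces a tight link of class $j$ starting in the cube is at most $\beta$. Fix $c_0,C_0>0$. Then the probability that some chain of total length at most $C_0\rho$ contains tight links of classes $0,\dots,J$ with total length at least $c_0\rho$ is at most $C\beta(J+1)^{d+1}$, where $C$ depends only on $c_0,C_0,d$.
\end{lemma}

\begin{proof}
A link of class $j$ in such a chain has length at most $CR_j$. Hence, for some $j$, the chain has at least $n=\lceil c\rho/((J+1)R_j)\rceil$ tight links of class $j$. Let $a_1,\dots,a_n\in\mathbb Z^d$ index the cubes in which the first $n$ of them start, and let $a_0$ index the cube of $\xinit$. Then
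\[ \sum_{i=1}^n\|a_i-a_{i-1}\|_1\le C(\rho/R_j+n)\le C(J+1)n. \]
There are at most $2^{dn}\binom{M+dn}{dn}$ vectors in $\mathbb Z^{dn}$ of $\ell_1$ norm at most $M$. So there are at most $(C(J+1))^{dn}$ possible sequences of cubes. By successive conditioning, a given sequence produces tight links of class $j$ in the given order with probability at most $\beta^n$. We may assume that $\beta(C(J+1))^d\le1$, since otherwise the claim is trivial. Class $j$ then contributes at most $\beta(C(J+1))^d$, and we sum over $j$.
\end{proof}

Our example is $\dot q=v$, $\dot v=u$, $|u|\le1$, with
\[ \X=\F=[-1,1]\times[1,3],\qquad \xinit=(0,2),\qquad \Xg=\B_\delta\big((1/2,\sqrt5)\big). \]
The constant control $u=1$ leads to the center of the goal, with clearance $1/2$.

\begin{theorem}\label{thm:simple}
In this problem let $\delta<1/60$ and $\gamma=0$, and choose nearest neighbors by the distance $|\Delta q|+|\Delta v|$. Then \srrt with time-optimal steering, $K=1$ and $\eta=\infty$ reaches the goal within $N\ge2$ iterations with probability at most $C\delta\ln^3N$. In contrast, \prrt reaches it in $O(\delta^{-4})$ iterations in expectation.
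\end{theorem}

\begin{proof}
The second claim follows from Lemma~\ref{lem:prop}. For the first, put $E=v^2/2$. While $v>0$ we have $dE/dq=u$. So every vertex has $q\ge0$ and $|v^2-4|\le2q$, and every edge satisfies $|\Delta E|\le\Delta q$ and $|\Delta v|\le\Delta q$. Conversely, suppose that a sample and its nearest vertex satisfy $|\Delta E|\le\Delta q$. A constant control joins them in time less than $1$. The time-optimal trajectory therefore keeps $v>\sqrt2-1$, has increasing $q$, and stays in $\X$. Thus a sample is added exactly when $|\Delta E|\le\Delta q$.

Take the edges as links, let $\rho=1$, and let $J$ be minimal with $R_J\le1/(8N)$. Call an edge tight if $\Delta q-\Delta E\le20\delta\,\Delta q$. Along a path to the goal, $q-E$ never decreases, and it grows by at most $4\delta$ in total. So the edges that are not tight advance $q$ by at most $1/5$, and the tight ones advance it by at least $1/4$. Edges without a class account for at most $1/8$ of this, and the whole chain has length at most $2$. It remains to verify the hypothesis of Lemma~\ref{lem:count} with $\beta=C\delta$.

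Fix the current tree, a vertex $y=(q,v)$, and $0<a\le1-q$. Consider the samples $(q+a,v+b)$ with $b\ge0$. They are reachable from $y$ for $b\le b_{\max}=\sqrt{v^2+2a}-v$, and $b_{\max}\ge a/3$. Decreasing $b$ reduces the distance to $y$ at unit rate, and the distance to any other vertex at no more than that rate. Hence the values of $b$ that give an edge from $y$ form an initial segment of $[0,b_{\max}]$. A tight edge requires $b\ge b_{\max}-20\delta a\ge(1-60\delta)b_{\max}$. So at most a fraction $60\delta$ of that segment gives tight edges.

Now fix a square of side $R_j$. Call an edge \emph{comparable} if it starts in the square and has $R_j/2\le\Delta q\le4R_j$. All edges of class $j$ from the square are comparable. Integrating over $a$ and summing over $y$, we see that in each iteration a tight comparable edge is at most $60\delta$ times as likely as a comparable edge. The endpoints of comparable edges lie within $CR_j$ of the square, and each is at $\ell_1$ distance at least $R_j/2$ from all earlier vertices. So there are at most $C$ comparable edges in the entire run. The conditional expected number of future tight ones is therefore at most $C\delta$.
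\end{proof}

\section{Steering versus propagation for systems with drift}\label{sec:general}
The proof of Theorem~\ref{thm:simple} uses a special property of the $\ell_1$ metric. A Euclidean Voronoi cell may leave only nearly extremal directions available to a vertex, so that its next long edge is certain to be tight. Most of this section shows that such opportunities are few and short-lived. In addition, a goal bias solves the example at once. We prevent this with obstacles.

\subsection{Preliminaries}
Let $\xinit=0$ be an interior point of $\X$. We write $f_u=f(\cdot,u)$ and $[g,f_u]=(Df_u)g-(Dg)f_u$.

\begin{assumption}\label{ass}
Near $0$ we have $f(x,u)=g_0(x)+\sum_{i=1}^Du_ig_i(x)$, with smooth vector fields $g_i$ and $D\ge1$. At $0$,
\begin{enumerate}
\item[(i)] the vectors $g_0,g_1,\dots,g_D$ are linearly independent;
\item[(ii)] for every $u\in\U$, these vectors and $[g_1,f_u],\dots,[g_D,f_u]$ together span $\dR^d$.
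\end{enumerate}
\end{assumption}

For the Dubins car, $g_0=(\cos\theta,\sin\theta,0)$, $g_1=(0,0,1)$ and $[g_1,f_u]=(-\sin\theta,\cos\theta,0)$, so the assumption holds at every state. For a smooth fully actuated system $M(q)\ddot q+h(q,\dot q)=u$ we have $g_0=(\dot q,*)$, $g_i=(0,M^{-1}e_i)$ and $[g_i,f_u]=(M^{-1}e_i,*)$. So it holds whenever $\dot q\ne0$.

\begin{definition}\label{def:local}
A steering function is \emph{local} if for every $t_1>0$ there is $t_0>0$ with the following property. Whenever $\|y\|\le t_0$ and $x$ is reachable from $y$ in time at most $t_0$, $\steer(y,x)$ returns a trajectory of duration at most $t_1$.
\end{definition}

Time-optimal steering is local. So is any steering function that is optimal up to a constant factor for a running cost bounded between two positive constants.

By Assumption~\ref{ass}(i) there are linear functionals $s$ and $\psi$ on $\dR^d$ with
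\[ s(f(0,u))=1,\qquad \psi(f(0,u))=u_1-u_1^*\ge0\qquad(u\in\U), \]
where $u^*$ minimizes the first coordinate over $\U$. Thus $s$ measures progress, and $\psi$ measures how far the first control has been from its limit. Let $L(y)$ be the span of $g_0(y),\dots,g_D(y)$. Fix a small open ball $W\subset\X$ about $0$, on whose closure these fields are smooth and independent and $1/2\le s(f(x,u))\le2$. A trajectory in $W$ from $y$ to $x$, with duration $t$ and mean control $\bar u\in\U$, satisfies
\begin{equation}\label{eq:traj}
t\asymp s(x-y)\asymp\|x-y\|,\qquad x-y=tf(y,\bar u)+O(t^2).
\end{equation}
Fix $t_*>0$ such that the trajectory from $0$ with control $u^*$ stays in $W$ up to time $t_*$. Let $\Xg$ be a ball about its endpoint, with closure in $W\cap\{s>0\}$.

All remaining parameters are functions of one large integer $\Lambda$:
\[ \kappa=\Lambda^{-16d},\qquad \rho=\kappa^{4d},\qquad N=\lceil e^{\sqrt\Lambda}\rceil. \]
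We assume $1\le K\le\Lambda$. Estimates are asserted for all sufficiently large $\Lambda$, and constants do not depend on $\Lambda$. Let $J$ be minimal with $R_J\le N^{-2}$, so that $J=O(\sqrt\Lambda)$. Put
\[ Q=2d-1-D,\qquad T_j=\lceil\kappa^{1/2-d}R_j^{-Q}\rceil. \]
Note that $d\le Q\le2d-2$ and $T_J>N$. The exponent $Q$ governs the volume reachable in a short time; compare the estimates for linear systems in~\cite{SJP15}.

All obstacles inside $W$ will lie in $\{s\ge\rho\}$. The following process describes the tree until it gets there. Let $V_0=\{0\}$, and let $V_k=\emptyset$ for $k<0$. A pair $(y,x)$ is a \emph{possible link at time $k$} if $y$ is one of the $K$ points of $V_k$ nearest to $x$, $s(x)\le2\rho$, and $\steer(y,x)$ is a trajectory in $W$. Iteration $k+1$ produces those possible links for which $x=x_{k+1}$. If there is one and $s(x_{k+1})<\rho$, then $V_{k+1}=V_k\cup\{x_{k+1}\}$. Otherwise $V_{k+1}=V_k$. On $W\cap\{s\le2\rho\}$ the samples have constant positive density.

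Let $\E$ be the set of unit vectors $f(0,u)/\|f(0,u)\|$, $u\in\U$. By~\eqref{eq:traj}, all vertices and possible links lie within $C\rho$ of $0$. Moreover, a possible link $(y,x)$ with unit direction $e$ satisfies
\begin{equation}\label{eq:link}
\dist(e,\E)\le C\rho,\qquad \psi(e)\ge-C\rho,\qquad \dist(x-y,L(y))\le C\|x-y\|^2.
\end{equation}

A long link needs a nearly empty ball ahead of its starting point. We examine such balls with probes.

\begin{definition}
A \emph{probe of level $j$} is a point $p$ and a unit vector $e$ with $s(p)\le3\rho/4-R_j$ and $\dist(e,\E)\le(12j+1)\kappa$. With it we associate $R=R_j$, $\Delta=\kappa^2R$, the point $m=p+Re/2$, and the sets
\[ B=\B_R(p+Re),\qquad \Gamma_i=\{x\notin B:\|x-m\|\le R/2+i\Delta\}\quad(i=1,2). \]
The probe is \emph{clear} at time $k$ if $B$ contains fewer than $K$ points of $V_k$.
\end{definition}

The sets $\Gamma_1\subset\Gamma_2$ are thin caps around $p$, just outside $B$. Indeed, $x\notin B$ means that $2R\langle x-p,e\rangle\le\|x-p\|^2$, which gives $\|x-m\|^2\ge R^2/4+\|x-p\|^2/2$. So every point outside $B$ is at distance at least $R/2$ from $m$, and
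\begin{equation}\label{eq:cap}
\|x-p\|\le3\kappa R,\qquad \Big\|\frac{m-x}{\|m-x\|}-e\Big\|\le12\kappa\qquad(x\in\Gamma_2).
\end{equation}
Call a possible link $(y,x)$ of class $j$ \emph{interior} if $s(y)\le3\rho/4-R_j$. Its starting point and direction form a probe of level $j$, with $y\in\Gamma_1$. This probe is clear, because every point of $B$ is closer to $x$ than $y$ is.

\subsection{Lower bound proof}
We will show that the cap of a clear probe contains only a few vertices, all of them recent. The next two lemmas drive an induction on the level. The first bounds the rate at which short links appear. The second shows that a sparsely occupied cap quickly sends vertices into $B$.

\begin{lemma}\label{lem:upper}
Suppose that every probe of level $j$ that is clear at time $k$ has at most $2\Lambda$ points of $V_k$ in $\Gamma_2$. Then, within any ball of radius $R_j$, the endpoints of the interior possible links of class $j$ at time $k$ have volume at most $C\Lambda^2\kappa^{D+1-d}R_j^Q$.
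\end{lemma}

\begin{proof}
Write $R=R_j$. To each such endpoint $x$ assign the link $(y,x)$ with the oldest $y$, and the probe of that link. Select each vertex independently with probability $1/(2K)$. Say that $x$ \emph{survives} if $y$ is selected and no vertex in the ball $B$ of its probe is selected. This has probability at least $1/(4K)$. So we may fix a selection for which at least this fraction of the volume survives.

Consider two surviving points, with probes $(y_1,e_1)$ and $(y_2,e_2)$ and associated points $m_1,m_2$. Neither $y_i$ lies in the ball of the other probe. Put $v=y_2-y_1$ and $z=m_2-m_1=v+R(e_2-e_1)/2$. Adding the inequalities $2R\langle v,e_1\rangle\le\|v\|^2$ and $-2R\langle v,e_2\rangle\le\|v\|^2$ gives $\langle v,z\rangle\ge\|v\|^2/2$. Hence
\[ \|v\|\le2\|z\|,\qquad \|e_2-e_1\|\le6\|z\|/R. \]
Both $\|y_1-m_2\|$ and $\|y_2-m_1\|$ are at least $R/2$, and their squares add up to $R^2/2+2\langle v,z\rangle$. So $\|y_2-m_1\|^2\le R^2/4+4\|z\|^2$, and therefore
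\begin{equation}\label{eq:near}
\|z\|\le\kappa R/2\quad\Longrightarrow\quad y_2\text{ lies in the cap $\Gamma_1$ of }(y_1,e_1)\ \text{ and }\ \|e_2-e_1\|\le3\kappa.
\end{equation}

The same two lower bounds, when expanded, read $\langle z,e_1\rangle\ge-\|z\|^2/R$ and $\langle z,e_2\rangle\le\|z\|^2/R$. Thus $|\langle z,e_1\rangle|\le7\|z\|^2/R$. The points $m$ of the survivors lie in a ball of radius $CR$. Split them into $C$ groups of diameter at most $R/100$, and in each group fix the direction $\bar e$ of one member. Within a group, $|\langle z,\bar e\rangle|\le\|z\|/2$, so projection along $\bar e$ shrinks distances by a factor of at most $2$. By packing in dimension $d-1$, a maximal $\kappa R/2$-separated set of points $m$ has at most $C\kappa^{1-d}$ elements.

Fix one of these elements. By~\eqref{eq:near}, the survivors whose points $m$ are within $\kappa R/2$ of it use at most $2\Lambda$ starting vertices $y$. For each $y$, the vector $x-y$ lies within $C\kappa R$ of a fixed segment of length $CR$. By~\eqref{eq:link}, it also lies within $CR^2$ of the $(D+1)$-dimensional space $L(y)$. These vectors fill a volume of at most
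\[ CR\,(\kappa R)^D(R^2)^{d-1-D}=C\kappa^DR^Q. \]
Multiplying by $2\Lambda$, by $C\kappa^{1-d}$ and by $4K$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that a probe is clear at time $k$, that $\Gamma_1$ contains a point of $V_k$, and that $\Gamma_2$ contains at most $2\Lambda$ points of $V_k$. Then there is a set of volume at least $c\kappa^{d-1}\Lambda^{-4Q}R^Q$, each point of which is added to $V_k$ if it is the next sample. This set lies in $B$, at distance at least $\kappa R$ from the boundary.
\end{lemma}

\begin{proof}
Put $\sigma=\Delta/(2\Lambda)$. By the pigeonhole principle there is $\zeta\in[R/2+\Delta,\,R/2+2\Delta-\sigma]$ such that no vertex outside $B$ has its distance from $m$ in $(\zeta,\zeta+\sigma]$. Let $Y$ be the set of vertices outside $B$ within distance $\zeta$ of $m$. Then $Y\subset\Gamma_2$ and $1\le|Y|\le2\Lambda$.

\emph{A family of short motions.} Put $\tau=\Lambda\kappa$ and $\ell=\Lambda^{-4}R$. We have $\dist(e,\E)\le\tau$. Moving a suitable control by $C\tau$ toward a fixed interior point of $\U$, we obtain $\hat u$ such that $\B_{2\tau}(\hat u)\subset\U$ and the direction of $f(0,\hat u)$ is within $C\tau$ of $e$. Write $g_b=\sum_{i=1}^Db_ig_i$. By Assumption~\ref{ass}(ii), the linear map that sends $b$ to the component of $[g_b,f_{\hat u}](0)$ in $L(0)^\perp$ is onto. Let $M$ be its restriction to the orthogonal complement $H$ of its kernel. Then $\dim H=d-1-D$, and $\|M^{-1}\|\le C$ by compactness of $\U$. The parameter set
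\[ \Omega=[1/2,1]\times\B_\tau(\hat u)\times\{b\in H:\|b\|<\tau\} \]
is convex and $d$-dimensional, and its volume is $\asymp\tau^{d-1}$.

For $\omega=(\theta,u,b)\in\Omega$ put $t=\theta\ell$. Let $v_\omega(w)$ be the displacement obtained from the state $w$ by applying $u+b$ and then $u-b$, each for time $t/2$. Taylor expansion gives
\[ v_\omega(w)=tf_u(w)+\frac{t^2}2(Df_u)f_u(w)+\frac{t^2}4[g_b,f_u](w)+t^3\chi(t,u,b,w), \]
with $\chi$ smooth. For $\|w\|\le C\rho$, this vector has length $\asymp\ell$ and direction within $C\tau$ of $e$, and it is $C\ell$-Lipschitz in $w$.

Fix $w\in Y$. Divide the $L(w)$ component of $v_\omega(w)$ by $\ell$, and the orthogonal component by $\ell^2$. Identify $L(w)^\perp$ with $L(0)^\perp$ by orthogonal projection. As $f_u(w)\in L(w)$, the derivative of the rescaled map with respect to $((\theta,u),b)$ has the form
\[ \begin{pmatrix}A+O(\ell)&O(\ell)\\ O(1)&\frac{\theta^2}4M+O(\tau)\end{pmatrix},\qquad A=\big(f_u(w),\theta g_1(w),\dots,\theta g_D(w)\big). \]
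If $d=D+1$, only the first block is present. The determinant of such a matrix is bounded away from zero. The average of the derivative along a segment in $\Omega$ has the same form, with $\theta^2$ replaced by a number in $[1/4,1]$, so it is also invertible. Hence $\omega\mapsto v_\omega(w)$ is injective, and its Jacobian is at least $c\ell^{D+1}\ell^{2(d-1-D)}=c\ell^Q$ in absolute value.

\emph{Choosing the starting vertex.} We claim that for every $\omega$ there is $w\in Y$ that is strictly closer to $w+v_\omega(w)$ than all other points of $Y$ are. Otherwise $Y$ contains a cycle $w_1,\dots,w_n,w_{n+1}=w_1$, with $2\le n\le2\Lambda$, whose steps $z_i=w_{i+1}-w_i\ne0$ satisfy $\|z_i\|^2\le2\langle v_\omega(w_i),z_i\rangle$. Let $S=\sum\|z_i\|$. Since $\sum z_i=0$,
\[ \frac{S^2}{2\Lambda}\le\sum_i\|z_i\|^2\le2\sum_i\langle v_\omega(w_i)-v_\omega(w_1),z_i\rangle\le C\ell S^2. \]
This is impossible, because $\Lambda\ell\to0$. Consequently a single $w\in Y$ has the claimed property for at least a fraction $1/(2\Lambda)$ of $\Omega$. The corresponding points $x=w+v_\omega(w)$ fill a volume of at least $c\tau^{d-1}\ell^Q/\Lambda\ge c\kappa^{d-1}\Lambda^{-4Q}R^Q$.

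\emph{These points are added.} Write $x=w+re'$ and $m=w+ae''$ with unit vectors $e',e''$. Then $r\asymp\ell$ and $R/2\le a\le\zeta$, and~\eqref{eq:cap} gives $\|e'-e''\|\le C\tau$. From $\|x-m\|^2=(a-r)^2+ar\|e'-e''\|^2$ and $\tau^2\ell=\Delta/\Lambda^2$ we get
\[ \|x-m\|\le a-r+C\tau^2\ell\le\zeta+\sigma-r. \]
So every vertex outside $B\cup Y$ is farther than $r$ from $x$. The only other vertices that can be as close to $x$ as $w$ are those in $B$, and there are fewer than $K$ of them. Thus $w$ is among the $K$ nearest neighbors of $x$. By locality, $\steer(w,x)$ is a trajectory in $W$. Finally, $x-p=re+O(\kappa R+\tau\ell)=re+o(\ell)$. Hence $s(x)<\rho$, and $x$ lies in $B$ at distance at least $c\ell\ge\kappa R$ from the boundary.
\end{proof}

To pass from rates to counts we use a single event. A \emph{test ball} has its center in $N^{-3}\mathbb Z^d\cap\B_1(0)$ and its radius in $N^{-3}\mathbb Z\cap(0,1]$. Let $Z$ be a test ball and $I\subseteq\{1,\dots,N\}$ an interval. Let $n(Z,I)$ be the number of vertices added in $Z$ during $I$. Let $\mu(Z,I)$ be the sum, over $k\in I$, of the conditional probability that iteration $k$ adds a vertex in $Z$, given the earlier iterations. Let $\G$ be the event that, for all $Z$ and $I$,
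\begin{equation}\label{eq:good}
\mu(Z,I)\le1\ \Longrightarrow\ n(Z,I)\le\Lambda,\qquad\quad \mu(Z,I)\ge4\Lambda\ \Longrightarrow\ n(Z,I)\ge\Lambda.
\end{equation}
Successive conditioning shows that $\exp(\theta n-(e^\theta-1)\mu)$ has expectation at most $1$ for every real $\theta$. Markov's inequality with $\theta=\pm1$ shows that each implication fails with probability at most $Ce^{-\Lambda}$. There are $e^{O(\sqrt\Lambda)}$ pairs $(Z,I)$, so $\Pr[\G]\ge1-e^{-\Lambda/2}$.

\begin{lemma}\label{lem:key}
On $\G$, every probe of level $j\le J$ that is clear at a time $k\le N$ satisfies
\[ \text{(a)}\ \ V_{k-T_j}\cap\Gamma_1=\emptyset,\qquad\qquad\text{(b)}\ \ |V_k\cap\Gamma_2|\le2\Lambda. \]
\end{lemma}

\begin{proof}
We use downward induction on $j$. Fix such a probe. It is also clear at all times before $k$.

\emph{Step 1: $\Gamma_2$ received its first vertex at most $CT_j$ iterations before $k$.} For $j=J$ this holds because $T_J>N$. Let $j<J$, and put $\zeta_i=\dist(m,V_i\setminus B)$, so that $\zeta_i\ge R/2$. Suppose that $\zeta_i\le R/2+2\Delta$ and $i+T_{j+1}\le k$. Let $w\in\Gamma_2$ be a vertex attaining $\zeta_i$, and let $e'$ be the unit vector from $w$ toward $m$.

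By~\eqref{eq:cap}, $(w+\Delta e'/4,\,e')$ is a probe of level $j+1$. Its first cap contains $w$, and its ball $B'$ lies in $\B_{\zeta_i-\Delta/4}(m)$. By (a) at level $j+1$, this probe is not clear at time $i+T_{j+1}$. So $B'$ then contains at least $K$ vertices, and one of them is outside $B$. Hence $\zeta_{i+T_{j+1}}<\zeta_i-\Delta/4$. If $\Gamma_2$ contained a vertex at time $k-8T_{j+1}$, eight such steps would give $\zeta_k<R/2$, which is impossible. Since $8T_{j+1}\le CT_j$, the claim follows.

\emph{Step 2: proof of (b).} We may assume that $\Gamma_2$ has at least $K$ vertices at time $k$. Let $k_0$ be the first time at which it has $K$, and let $I=(k_0,k]$. By Step~1, $|I|\le CT_j$. Since $N^{-3}=o(\kappa R_J)$, there is a test ball $Z$ with $\Gamma_2\subset Z\subset\B_{4\kappa R}(p)$.

From time $k_0$ on, every possible link that ends in $Z$ has length at most $7\kappa R$. Such a link is either shorter than $R_J$, or is interior and of a class $i>j$ with $R_i\le7\kappa R$. Links of the first kind contribute at most $CN^2R_J^d\le CN^{-2}$ to $\mu(Z,I)$. For class $i$, cover $Z$ by $C(\kappa R/R_i)^d$ balls of radius $R_i$. By (b) at level $i$, Lemma~\ref{lem:upper} applies to each of them. As $Q\ge d$, the class contributes at most $C\Lambda^2\kappa^{D+1-d}(\kappa R)^Q$ per iteration. Using $Q+D+1=2d$, we obtain
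\[ \mu(Z,I)\le CT_jJ\Lambda^2\kappa^{D+1-d}(\kappa R)^Q+CN^{-2}\le C\Lambda^3\kappa^{1/2}+CN^{-2}\le1. \]
By~\eqref{eq:good}, $|V_k\cap\Gamma_2|\le K+\Lambda\le2\Lambda$.

\emph{Step 3: proof of (a).} Suppose that $\Gamma_1$ contains a vertex at time $k-T_j$. By (b), Lemma~\ref{lem:lower} applies at each of the times $k-T_j,\dots,k-1$. Choose a test ball $Z\subset B$ that contains all points of $B$ at distance at least $\kappa R$ from the boundary. For $I=(k-T_j,k]$ we get
\[ \mu(Z,I)\ge cT_j\kappa^{d-1}\Lambda^{-4Q}R^Q\ge c\kappa^{-1/2}\Lambda^{-4Q}\ge c\Lambda^8\ge4\Lambda. \]
By~\eqref{eq:good}, $B$ contains at least $\Lambda\ge K$ vertices at time $k$. This contradicts the assumption that the probe is clear.
\end{proof}

We can now exclude chains that keep the first control near its limit.

\begin{lemma}\label{lem:chain}
Fix $C_1>0$. With probability at least $1-\kappa$, the first $N$ iterations produce no chain ending at a point $x$ with $s(x)\ge\rho$ and $\psi(x)\le C_1\rho^2$.
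\end{lemma}

\begin{proof}
Put $\varepsilon=\Lambda\rho$. Call a link or a possible link tight if it starts in $\{s\le\rho/2\}$ and its direction $e$ satisfies $\psi(e)\le\varepsilon$. A tight link that has a class is interior.

Consider a chain as in the statement. By~\eqref{eq:traj}, its length is at most $C\rho$, and its links that start in $\{s\le\rho/2\}$ have total length at least $c\rho$. The increments of $\psi$ along the chain add up to at most $C_1\rho^2$. By~\eqref{eq:link}, the negative increments add up to at least $-C\rho^2$. So the links with $\psi(e)>\varepsilon$ have total length at most $C\rho^2/\varepsilon=C\rho/\Lambda$. The links without a class have total length at most $1/N=o(\rho)$. Hence the tight links of classes $0,\dots,J$ have total length at least $c\rho$, as in Lemma~\ref{lem:count}.

Fix $j$ and a grid cube of side $R=R_j$. Call a vertex $y$ in the cube \emph{exposed} at time $k<N$ if a tight possible link $(y,x)$ of class $j$ exists at that time. For such a link, $x-y$ has length at most $CR$ and lies within $CR^2$ of $L(y)$. Its projection to $L(y)$ satisfies $|\psi|\le C(\varepsilon R+R^2)\le C\varepsilon R$. Since $\psi(g_1(y))\ge1/2$, this confines the projection to a slab of width $C\varepsilon R$ in $L(y)$. So for each exposed vertex these points $x$ have volume at most $C\varepsilon R^Q$.

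Assume $\G$, and split the cube into $C\kappa^{-2d}$ cells of diameter at most $\Delta=\kappa^2R$. Suppose that $y$ is exposed at time $k$, and apply Lemma~\ref{lem:key} to the probe of its link. By (a), $y\notin V_{k-T_j}$. The cell of $y$ lies in $B\cup\Gamma_1$, so by (b) it holds at most $3\Lambda$ vertices at time $k$. Thus only the first $3\Lambda$ vertices of a cell are ever exposed, and each of them at most $T_j$ times. Sum, over the first $N$ iterations, the conditional probabilities of producing a tight link of class $j$ from the cube. On $\G$ this sum is at most
\[ C\kappa^{-2d}\Lambda T_j\,\varepsilon R^Q\le C\Lambda^2\rho\,\kappa^{1/2-3d}\le\kappa^d. \]

For each class and cube, stop declaring links tight after iteration $N$, or as soon as the running sum, including the current iteration, exceeds $\kappa^d$. This changes nothing in the first $N$ iterations on $\G$. With this rule the hypothesis of Lemma~\ref{lem:count} holds with $\beta=\kappa^d$. The probability of a chain as in the statement is therefore at most $C\kappa^d\Lambda^{d+1}+e^{-\Lambda/2}\le\kappa$.
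\end{proof}

It remains to build an environment in which the planner must find such a chain.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\Xg$ be the fixed ball chosen above, and put $c_d=1/(300d^2)$. Fix a local steering function, a step limit $\eta\in(0,\infty]$, a sampler with goal bias $\gamma\in[0,1)$, and $T_{\mathrm{prop}}>0$. Let nearest neighbors be Euclidean. Then for every sufficiently small $\delta>0$ there is an open free space $\F$ such that:
\begin{enumerate}
\item[(i)] there is a solution with piecewise constant control and clearance $\delta$;
\item[(ii)] for every $1\le K\le\delta^{-c_d}$, \srrt reaches the goal within $\exp(\delta^{-c_d})$ iterations with probability at most $\delta^{c_d}$;
\item[(iii)] \prrt reaches the goal in $O(\delta^{-(d+D+2)})$ iterations in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The environment.} Put $h=\rho^2/\Lambda$, and let $P_i=\{s=\rho+ih\}$ for $0\le i\le\Lambda$. Fix two distinct controls $u^0,u^1\in\U$. For $\xi\in\{0,1\}^\Lambda$, let $\pi_\xi$ be the trajectory from $0$ that uses $u^*$ until it meets $P_0$, uses $u^{\xi_i}$ between $P_{i-1}$ and $P_i$, and then uses $u^*$ until time $t_*$. It stays within $C\rho^2$ of the trajectory with constant control $u^*$.

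Let $z_i$ be the point where $\pi_\xi$ meets $P_i$. By~\eqref{eq:traj}, $\psi(z_0)=O(\rho^2)$ and $z_i-z_{i-1}=hf(0,u^{\xi_i})+O(\rho h)$. So there is $c_1>0$ such that, given $\xi_1,\dots,\xi_{i-1}$, the two possible positions of $z_i$ are at least $3c_1h$ apart. Make each $P_i$ a wall with one hole:
\[ \F_\xi=W\setminus\bigcup_{i=0}^\Lambda\big(P_i\setminus\B_{c_1h}(z_i)\big). \]
By~\eqref{eq:traj}, a point of $\pi_\xi$ at distance $a$ from $z_i$ is at distance at least $\max\{ca,\,c_1h-a\}$ from wall $i$. Hence $\pi_\xi$ has clearance $c_2h$ for a constant $c_2>0$.

Given $\delta$, take the largest $\Lambda$ with $c_2h\ge\delta$. Since $h=\Lambda^{-(128d^2+1)}$, we have $\Lambda\asymp\delta^{-1/(128d^2+1)}$. This gives (i) for every $\xi$. Lemma~\ref{lem:prop}, with $n=\Lambda+O(1)$, gives (iii).

\emph{No single edge passes all the walls.} Before it first leaves $W$, a trajectory meets each $P_i$ at most once. If $\xi$ is uniformly random, a fixed trajectory therefore passes through all the holes before leaving $W$ with probability at most $2^{-\Lambda}$. The trajectories $\steer(y,x)$ with $y,x\in\{0,x_1,\dots,x_N\}$ do not depend on $\xi$. By averaging, we can fix $\xi$ so that the probability, over the samples, that one of them passes through all the holes in this way is at most $(N+1)^22^{-\Lambda}\le\kappa$. Call this the exceptional event, and let $\F=\F_\xi$.

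\emph{Proof of (ii).} For small $\delta$ we have $K\le\Lambda$ and $\exp(\delta^{-c_d})\le N$. Until \srrt creates a vertex with $s\ge\rho$, its vertex set is $V_k$. Indeed, an edge that ends in $\{s\le2\rho\}$ lasts at most $4\rho<\eta$, so it ends at the sample and is a link. Conversely, a link that ends in $\{s<\rho\}$ lasts less than $\eta$ and meets no wall.

Suppose that \srrt reaches the goal within $N$ iterations and that the exceptional event does not occur. Let $x$ be its first vertex with $s(x)\ge\rho$. The edge to $x$ is an initial part of one of the trajectories above, so it does not reach $P_\Lambda$. Hence $s(x)<\rho+\rho^2$, and this edge is also a link. It passes through the hole in $P_0$, so~\eqref{eq:traj} gives $\|x-z_0\|\le C\rho^2$ and $\psi(x)\le C\rho^2$. The tree path to $x$ is thus a chain of the kind bounded in Lemma~\ref{lem:chain}. The probability of reaching the goal is at most $2\kappa\le\delta^{c_d}$.
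\end{proof}

\section{Discussion}\label{sec:disc}
A linear change of coordinates extends Theorem~\ref{thm:main} to any fixed weighted Euclidean metric. The theorem also applies to variants that create vertices as Algorithm~\ref{alg} does and then rewire the tree, since rewiring leaves the vertex set unchanged. It does not apply to planners that choose neighbors by cost-to-go, or that try every vertex.

There is a simple repair. The proof of Lemma~\ref{lem:prop} is unaffected by additional vertices. So a planner that replaces steering by a random propagation with fixed positive probability in each iteration retains the polynomial bound.

The exponent $c_d$ is very small and we have not tried to optimize it, so Theorem~\ref{thm:main} is an asymptotic, worst-case statement. Theorem~\ref{thm:simple} suggests that the true exponent is much larger. Systems that need higher-order brackets, such as the triple integrator, are not covered. Finally, we do not know whether \srrt with time-optimal steering and fixed $K$ is PC under Assumption~\ref{ass}. It is consistent with our results that, with positive probability, it never solves these problems.

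\begin{thebibliography}{17}
\bibitem{LK01} S.~M. LaValle and J.~J. Kuffner, ``Randomized kinodynamic planning,'' \emph{Int. J. Robotics Res.}, vol.~20, no.~5, pp. 378--400, 2001.
\bibitem{KSLBH19} M.~Kleinbort, K.~Solovey, Z.~Littlefield, K.~E. Bekris, and D.~Halperin, ``Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation,'' \emph{IEEE Robotics and Automation Letters}, vol.~4, no.~2, 2019. Corrected version: arXiv:1809.07051.
\bibitem{CL01} P.~Cheng and S.~M. LaValle, ``Reducing metric sensitivity in randomized trajectory design,'' in \emph{IROS}, 2001.
\bibitem{SWT09} A.~Shkolnik, M.~Walter, and R.~Tedrake, ``Reachability-guided sampling for planning under differential constraints,'' in \emph{ICRA}, 2009.
\bibitem{GT10} E.~Glassman and R.~Tedrake, ``A quadratic regulator-based heuristic for rapidly exploring state space,'' in \emph{ICRA}, 2010.
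\bibitem{KF10} S.~Karaman and E.~Frazzoli, ``Optimal kinodynamic motion planning using incremental sampling-based methods,'' in \emph{CDC}, 2010, pp. 7681--7687.
\bibitem{WB13} D.~J. Webb and J.~van~den Berg, ``Kinodynamic RRT*: Asymptotically optimal motion planning for robots with linear dynamics,'' in \emph{ICRA}, 2013, pp. 5054--5061.
\bibitem{SJP15} E.~Schmerling, L.~Janson, and M.~Pavone, ``Optimal sampling-based motion planning under differential constraints: The drift case with linear affine dynamics,'' in \emph{CDC}, 2015, pp. 2574--2581.
\bibitem{VPYF16} V.~Varricchio, B.~Paden, D.~Yershov, and E.~Frazzoli, ``Efficient nearest-neighbor search for dynamical systems with nonholonomic constraints,'' arXiv:1709.07610, 2017.
\bibitem{NRH10} O.~Nechushtan, B.~Raveh, and D.~Halperin, ``Sampling-diagram automata: A tool for analyzing path quality in tree planners,'' in \emph{WAFR}, 2010, pp. 285--301.
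\bibitem{KF11} S.~Karaman and E.~Frazzoli, ``Sampling-based algorithms for optimal motion planning,'' \emph{Int. J. Robotics Res.}, vol.~30, no.~7, pp. 846--894, 2011.
\bibitem{CGGK93} J.~T. Cox, A.~Gandolfi, P.~S. Griffin, and H.~Kesten, ``Greedy lattice animals I: Upper bounds,'' \emph{Ann. Appl. Probab.}, vol.~3, no.~4, pp. 1151--1169, 1993.
\bibitem{CS89} K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol.~4, pp. 387--421, 1989.
\bibitem{Fed59} H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93, pp. 418--491, 1959.
\bibitem{KS14} T.~Kunz and M.~Stilman, ``Kinodynamic RRTs with fixed time step and best-input extension are not probabilistically complete,'' in \emph{WAFR}, 2014, pp. 233--244.
\bibitem{LLB16} Y.~Li, Z.~Littlefield, and K.~E. Bekris, ``Asymptotically optimal sampling-based kinodynamic planning,'' \emph{Int. J. Robotics Res.}, vol.~35, no.~5, pp. 528--564, 2016.
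\bibitem{CPN17} S.~Caron, Q.-C. Pham, and Y.~Nakamura, ``Completeness of randomized kinodynamic planners with state-based steering,'' \emph{Robotics and Autonomous Systems}, vol.~89, pp. 85--94, 2017.
\end{thebibliography}
\end{document}
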